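# Optimal power in the high-dimensional Behrens–Fisher problem for non-normal factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible power for comparing two high-dimensional mean vectors under latent factor models with unequal covariance matrices and unknown noise distributions. The customary benchmark is Hotelling's test with known covariance matrices. We show that it can be exceeded unless both noise distributions are normal or gamma. For a common noise distribution, the optimal efficiency relative to this benchmark is an information number $J\ge1$. If the test must also keep its level for all populations of bounded kurtosis, with no factor structure, the optimal efficiency is exactly $\sqrt{2J-1}$. Both bounds are attained by explicit tests that know neither the loadings, the numbers of factors, the noise variances nor the noise distributions. The noise needs only a finite fourth moment, may be skewed or discrete, and may differ between the groups. There is no upper bound on the dimension.

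*Key words:* Adaptive test, Behrens–Fisher problem, Fisher information, Latent factor model, Maximin power.

*Mathematics Subject Classification.* 62H15, 62G10, 62C20.

## 1. Introduction

Let $\mathbf x_{g1},\dots,\mathbf x_{gn_g}$, $g\in[\![2]\!]$, be independent random samples from two $p$-variate populations with means $\boldsymbol\mu_g$ and covariance matrices $\boldsymbol\Sigma_g$. Put $n=n_1+n_2$ and $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$. We consider

$$\mathcal H:\boldsymbol\delta=\mathbf 0,\qquad \mathcal A:\boldsymbol\delta\ne\mathbf 0,\tag{1.1}$$

when $p$ is at least of the order of $n$, without assuming normality or $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$.

The $L_2$-norm tests of Bai and Saranadasa (1996) and Chen and Qin (2010) require weak dependence between coordinates. Hyodo et al. (2023), extending Ma et al. (2015), calibrated such a test under the factor model

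$$\mathbf x_{gi}=\boldsymbol\mu_g+\mathbf B_g\mathbf z_{gi}+\boldsymbol\Psi_g^{1/2}\boldsymbol\epsilon_{gi}.\tag{1.2}$$

Here $\mathbf B_g$ is $p\times d_g$ with rows $\mathbf b_{gj}^\top$, and $\boldsymbol\Psi_g=\mathrm{diag}(\psi_{g1},\dots,\psi_{gp})$. The factor vectors $\mathbf z_{gi}$ are iid with mean zero and identity covariance. The noise variables $\epsilon_{gij}$, which we take to be independent of the factors, are iid from a law $F_g$ with mean zero, variance one and finite fourth moment. Wang and Xu (2022) obtained a valid $L_2$-norm test for arbitrary covariance matrices, assuming only bounded kurtosis.

With validity settled, the remaining question is power. Let $\boldsymbol\Omega=\boldsymbol\Sigma_1/n_1+\boldsymbol\Sigma_2/n_2$. For normal data and known $\boldsymbol\Omega$, Hotelling's test is maximin and has asymptotic power

$$\Phi(\Delta_{\rm Hot}-z_\alpha),\qquad \Delta_{\rm Hot}=\boldsymbol\delta^\top\boldsymbol\Omega^{-1}\boldsymbol\delta/\sqrt{2p}.\tag{1.3}$$

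Away from the loading space it detects $\|\boldsymbol\delta\|^2$ of order $\sqrt p/n$, whereas the test of Hyodo et al. needs order $p/n$. Aoshima and Yata (2018), Wang and Xu (2018) and, for one sample, Wang et al. (2026) narrow this gap by removing estimated factors. Wang (2027) attains the Gaussian known-covariance maximin power against shifts orthogonal to the leading directions. These power functions depend on the noise only through its covariance.

We find the optimum for the non-normal model (1.2) itself. When $F_1=F_2$ and the shift lies away from the loading space, the answer is

$$\Phi(J\Delta_{\rm Hot}-z_\alpha)\qquad\text{or}\qquad\Phi(\sqrt{2J-1}\,\Delta_{\rm Hot}-z_\alpha).$$

The first value applies to tests that are valid in the model. The second applies to tests that are valid for all populations of bounded kurtosis. The number $J$ is the information about the mean when the scale is unknown.

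Thus even a test with fully nonparametric validity can improve on (1.3). By contrast, for $p=1$ and two unknown noise laws, the difference of the sample means is an efficient estimator (van der Vaart, 1998, Chapter 25).

Several of our tools have earlier sources. Adaptation to an unknown error law goes back to Stein (1956) and Bickel (1982), and Newey (1988) achieved it with a growing set of moment restrictions. Perry et al. (2018) and Montanari et al. (2018) used entrywise transformations to exploit non-normal noise in matrix problems. Letting an auxiliary statistic direct a statistic that is always centred under the null recalls the conditional tests of Moreira (2003).

Section 2 states the bounds and constructs the tests. Section 3 evaluates the gains, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

### 1.1. Notational convention

We write $[\![k]\!]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1/2)$. Positive constants $c,C$ may change from line to line. Put

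$$m=\lceil\log^2n\rceil,\qquad K=\lceil e^{\sqrt{\log n}}\rceil,\qquad N=\lfloor\sqrt n\rfloor .$$

The relation $a\lesssim b$ means $a\le m^Cb$ for large $n$, and $a\lesssim_{\mathbb P}b$ means $a=O_{\mathbb P}(m^Cb)$. A quantity is *negligible* if it is $O_{\mathbb P}(n^{-c})$. It remains negligible when multiplied by fixed powers of $m$ and $K$. Also, $m^C=o(K^c)$.

## 2. Methodology and main results

### 2.1. Asymptotic set-up and the information number

The laws $F_1,F_2$ are fixed. All other parameters may depend on $n$, subject to the following conditions, in which $C_0>1$ is a constant.

**(A1)** $n\to\infty$, $n_1\asymp n_2$ and $n=O(p)$.

**(A2)** $d_g\le C_0$, $\mathrm E\|\mathbf z_{gi}\|^4\le C_0$, $C_0^{-1}\le\psi_{gj}\le C_0$, $\mathbf B_g^\top\mathbf B_g/p\succeq C_0^{-1}\mathbf I$ and $p^{-1}\sum_j\|\mathbf b_{gj}\|^4\le C_0$.

We allow $d_g=0$ and assume nothing about the relative position of $\mathbf B_1$ and $\mathbf B_2$. Let $\mathcal M$ be the set of pairs of populations satisfying (1.2) and (A2). Let $\mathcal W(C)$ be the set of all pairs of populations such that

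$$\mathrm E\{\mathbf v^\top(\mathbf x_{g1}-\boldsymbol\mu_g)\}^4\le C(\mathbf v^\top\boldsymbol\Sigma_g\mathbf v)^2<\infty\quad\text{for all }\mathbf v\in\mathbb R^p .$$

Then $\mathcal M\subset\mathcal W(C)$ for some $C$.

A sequence of tests is *model-valid* if its supremum rejection probability over the null part of $\mathcal M$ is at most $\alpha+o(1)$. It is *universally valid* if the same holds over the null part of $\mathcal W(C)$ for every $C$.

For $\epsilon\sim F$, put $\ell_0(\varphi)=\mathrm E\varphi'(\epsilon)$ and $\ell_1(\varphi)=\mathrm E\{\epsilon\varphi'(\epsilon)\}$. In the spirit of Huber's (1964) definition of Fisher information, define

$$1/J(F)=\inf\{\mathrm{var}\,\varphi(\epsilon):\ \varphi\in C_c^\infty(\mathbb R),\ \ell_0(\varphi)=1,\ \ell_1(\varphi)=0\}.\tag{2.1}$$

**Theorem 1.** *Let $F$ have mean zero, variance one and finite fourth moment.*

(i) *$1\le J(F)\le\infty$, and $J(F)=1$ if and only if $F$ is normal or a standardized, possibly reflected, gamma law.*

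(ii) *If $J(F)<\infty$, there are $\vartheta\in\mathbb R$ and $\rho\in L^2(F)$ with $\mathrm E\rho=0$, $\mathrm E(\epsilon\rho)=1$, $\mathrm E\rho^2=J(F)$ and*

$$\mathrm E\{(1+\vartheta\epsilon)\varphi'(\epsilon)\}=\mathrm E\{\rho(\epsilon)\varphi(\epsilon)\},\qquad\varphi\in C_c^\infty(\mathbb R).\tag{2.2}$$

(iii) *If $F$ has an absolutely continuous density with finite location–scale information matrix $(I_{ab})_{a,b=0,1}$, then $J(F)=I_{00}-I_{01}^2/I_{11}$.*

*Proof.* See Appendix B. □

Related characterizations of the normal and gamma laws are in Kagan et al. (1973).

### 2.2. Power bounds for oracle procedures

Write $J_g=J(F_g)$ and

$$\omega_j=\sum_{g}\frac{\psi_{gj}}{n_g},\qquad v_j^{\rm mod}=\sum_g\frac{\psi_{gj}}{n_gJ_g},\qquad v_j^{\rm uni}=\omega_j\Big(\frac{v_j^{\rm mod}}{2\omega_j-v_j^{\rm mod}}\Big)^{1/2}.\tag{2.3}$$

If $\min(J_1,J_2)<\infty$, define for $\star\in\{\rm mod,uni\}$

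$$\mathbf V_\star=\sum_g\frac{\mathbf B_g\mathbf B_g^\top}{n_g}+\mathrm{diag}(v_1^\star,\dots,v_p^\star),\qquad\Delta_\star=\frac{\boldsymbol\delta^\top\mathbf V_\star^{-1}\boldsymbol\delta}{\sqrt{2p}}.$$

Then $v_j^{\rm mod}\le v_j^{\rm uni}\le\omega_j$, strictly unless $J_1=J_2=1$. Hence $\Delta_{\rm mod}\ge\Delta_{\rm uni}\ge\Delta_{\rm Hot}$. If $J_1=J_2=J$, then $v_j^{\rm mod}=\omega_j/J$ and $v_j^{\rm uni}=\omega_j/\sqrt{2J-1}$.

Our bounds hold even for an oracle that knows the noise laws and the loadings, and nearly knows the noise variances. Fix loadings, factor distributions and variances $\psi_{gj}^\circ$ satisfying (A2) with a constant smaller than $C_0$. Let $\mathcal M^\circ$ consist of the members of $\mathcal M$ with these loadings and factor distributions and with $\max_{g,j}|\psi_{gj}/\psi^\circ_{gj}-1|\le n^{-1/9}$.

**Theorem 2.** *Assume (A1), $J_1,J_2<\infty$ and $t>0$. Then*

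$$\limsup_{n\to\infty}\ \inf_{\mathcal M^\circ:\ \Delta_\star\ge t}\mathrm E\phi_n\le\Phi(t-z_\alpha)$$

*holds with $\star=\rm mod$ for every model-valid sequence $\phi_n$, and with $\star=\rm uni$ for every universally valid sequence.*

*Proof.* See Appendix C. □

To motivate $v^{\rm uni}$, consider one coordinate without factors. The raw contrast $u$ has variance $\omega$. An efficient contrast $\tilde u$ has variance $v=v^{\rm mod}$, and $\mathrm{cov}(u,\tilde u)=v$. Outside the model $\tilde u$ may be biased, but $u$ never is. If primes denote independent copies, $(uH'+u'H)/2$ therefore has null mean zero for any statistic $H$. For

$$H=(2\omega\tilde u-vu)/(2\omega-v),\tag{2.4}$$

it has mean $\delta^2$ in the model and null standard deviation $v^{\rm uni}$. Theorem 2 shows that no other device does better.

### 2.3. Data-driven test procedures

The standardized residuals have the same distribution in every coordinate. Centring functions of them *across coordinates* therefore produces control variates for the sample means, without any symmetry.

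Split sample $g$ into a first pilot of $2N$ blocks of $m$ observations, a second pilot of $2N$ observations, and $K$ batches with equally many blocks of $m$ observations. Make the batches as large as possible. They then contain all but a negligible fraction of the data. For $\star\in\{\rm mod,uni\}$, proceed as follows.

**1. Control variates.** In a block, let $\mathbf x_j\in\mathbb R^m$ hold the observations of coordinate $j$, with average $\bar x_j$. Fix a smooth $f:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put

$$\mathbf Q=\mathbf I-\mathbf{11}^\top/m,\quad \mathbf G=\frac1p\sum_j\mathbf Q\mathbf x_j\mathbf x_j^\top\mathbf Q,\quad\widehat{\boldsymbol\Pi}=f(\mathbf G/\sqrt m)\mathbf Q,\quad\hat{\mathbf e}_j=\widehat{\boldsymbol\Pi}\mathbf x_j .$$

For $\mathbf e\in\mathbb R^m$, define

$$s(\mathbf e)=\|\mathbf e\|/\sqrt m,\qquad R_\varphi(\mathbf e)=\frac{s(\mathbf e)}m\sum_i\varphi\{e_i/s(\mathbf e)\},\qquad R_\varphi(\mathbf 0)=0 .$$

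Let $\mathbf R$ collect the $R_\varphi$ for $\varphi(x)=\cos(kx/l)$ and $\sin(kx/l)$, $k,l\in[\![m]\!]$. Set

$$\mathbf c_j=\frac{\sqrt m}p\sum_{j'=1}^p\{\mathbf R(\hat{\mathbf e}_j)s(\hat{\mathbf e}_{j'})-s(\hat{\mathbf e}_j)\mathbf R(\hat{\mathbf e}_{j'})\}.$$

**2. Coefficients.** In the first pilot of group $g$, let $\widehat{\boldsymbol\Gamma}$ be the average over blocks of $p^{-1}\sum_j\mathbf c_j\mathbf c_j^\top$. Let $\hat{\boldsymbol\gamma}$ be the average over $N$ disjoint pairs of blocks of $p^{-1}\sum_j\sqrt m(\bar x_j-\bar x_j')\mathbf c_j$, where the prime marks the second block. Put

$$\hat{\mathbf a}_g=-(\widehat{\boldsymbol\Gamma}+\mathbf I/m)^{-1}\hat{\boldsymbol\gamma},\qquad\hat\psi_{gj}=\frac{\sum_{\rm blocks}\|\hat{\mathbf e}_j\|^2}{1\vee\sum_{\rm blocks}\mathrm{tr}\,\widehat{\boldsymbol\Pi}},\qquad\hat\kappa_g=1+\frac{\hat{\boldsymbol\gamma}^\top\hat{\mathbf a}_g}{p^{-1}\sum_j\hat\psi_{gj}},$$

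clipping $\hat\psi_{gj}$ to $[1/m,m]$ and $\hat\kappa_g$ to $[1/n,1]$. Obtain $\hat\omega_j$ and $\hat v_j^\star$ by substituting $(\hat\psi_{gj},\hat\kappa_g)$ for $(\psi_{gj},1/J_g)$ in (2.3). Let

$$\mathbf D=\mathrm{diag}\{(n\hat v_j^\star)^{-1/2}\},\qquad\boldsymbol\Lambda=\mathrm{diag}\{2\hat\omega_j/(2\hat\omega_j-\hat v_j^{\rm mod})\}.$$

**3. Removal of the factors.** From the second pilot, form the $p\times N$ matrix $\mathbf X_g$ with columns $\mathbf D(\mathbf x_{g,2i}-\mathbf x_{g,2i-1})/\sqrt{2N}$. Let $\hat\theta_g$ be a median eigenvalue of $\mathbf X_g^\top\mathbf X_g$. With $\mathbf X=(\mathbf X_1,\mathbf X_2)$, $\widehat{\boldsymbol\Theta}=\mathrm{diag}(\hat\theta_1\mathbf I_N,\hat\theta_2\mathbf I_N)$ and $\tau=\sqrt pN^{-1/8}$, put

$$\mathbf M=\mathbf I-\mathbf X(\mathbf X^\top\mathbf X-\widehat{\boldsymbol\Theta}+\tau\mathbf I)^{+}\mathbf X^\top,\tag{2.5}$$

where $+$ denotes the Moore–Penrose inverse.

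**4. Contrasts.** For batch $k$ of group $g$, let $\bar{\mathbf x}_{gk}$ be the sample mean. Let $\bar{\mathbf w}_{gk}$ be the average over its blocks of $(\hat{\mathbf a}_g^\top\mathbf c_j/\sqrt m)_{j\le p}$. Put

$$\mathbf u_k=\sqrt{n/K}\,\mathbf D(\bar{\mathbf x}_{1k}-\bar{\mathbf x}_{2k}),\qquad\mathbf w_k=\sqrt{n/K}\,\mathbf D(\bar{\mathbf w}_{1k}-\bar{\mathbf w}_{2k}).$$

For $k\ne l$, define

$$h_{kl}^{\rm mod}=\frac{(\mathbf u_k+\mathbf w_k)^\top\mathbf M(\mathbf u_l+\mathbf w_l)}{\sqrt p},\quad h_{kl}^{\rm uni}=\frac{\mathbf u_k^\top\mathbf M(\mathbf u_l+\boldsymbol\Lambda\mathbf w_l)}{\sqrt p},\quad h_{kl}^{\rm raw}=\frac{\mathbf u_k^\top\mathbf M\mathbf u_l}{\sqrt p}.$$

**5. Statistics.** Write "av" for an average over distinct indices in $[\![K]\!]$. For an array $h$, put

$$\hat\varsigma^2=\mathrm{av}\Big(\frac{h_{kl}+h_{lk}}2\Big)^2,\qquad T(h)=\frac{\sum_{k\ne l}h_{kl}}{\sqrt2K(\hat\varsigma+K^{-0.01})},$$

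$$Q_0=\mathrm{av}\,h_{kl}^4,\qquad Q_1=K\,\mathrm{av}\,h_{kl}h_{kl'},\qquad Q_2=\mathrm{av}\,h_{kl}h_{kl'}h_{k'l}h_{k'l'}.$$

Call $h$ *regular* if $Q_0\le K^{0.01}$, $Q_1\le K^{-0.1}$ and $Q_2\le K^{-1/3}$.

**6. Decision.** The test $\phi_{\rm mod}$ rejects if $T(h^{\rm mod})>z_\alpha$. The test $\phi_{\rm uni}$ rejects if $h^{\rm uni}$ is regular and $T(h^{\rm uni})>z_\alpha$, or if $T(h^{\rm raw})>K^{0.1}$.

The matrix (2.5) can be indefinite. Negative weights were used for this purpose by Aoshima and Yata (2018) and Wang (2027); see also Kobak et al. (2020) on negative ridge penalties. The last clause of step 6 is a power enhancement in the sense of Fan et al. (2015).

To describe the control variates, fix a group and drop $g$. Put $\sigma_j=\psi_j^{1/2}$, and let $\bar\sigma,\bar\psi$ be the averages of $\sigma_j,\psi_j$. In a block, let $\mathbf Z$ be the $m\times d$ matrix of factor scores, and let $\boldsymbol\epsilon_j\in\mathbb R^m$ be the noise in coordinate $j$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $(\mathbf 1,\mathbf Z)$. Write $\mathrm E_Z$ for expectation given $\mathbf Z$, and set

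$$\boldsymbol\xi_j=\sqrt m\{\mathbf R(\boldsymbol\Pi\boldsymbol\epsilon_j)\mathrm E_Zs(\boldsymbol\Pi\boldsymbol\epsilon_j)-s(\boldsymbol\Pi\boldsymbol\epsilon_j)\mathrm E_Z\mathbf R(\boldsymbol\Pi\boldsymbol\epsilon_j)\}.$$

Given $\mathbf Z$, these vectors are iid and centred, with fourth moments $\lesssim1$. Call the block *good* if $\mathbf Z^\top\mathbf{QZ}\succeq(m/4)\mathbf I$. In the analysis under $\mathcal M$, we set $\mathbf c_j=\boldsymbol\xi_j=\mathbf 0$ on the other blocks.

**Lemma 1.** *Under (A1)–(A2), all blocks are good with probability tending to one. The remainders $\mathbf r_j=\mathbf c_j-\sigma_j\bar\sigma\boldsymbol\xi_j$ satisfy*

$$\sum_j\mathrm E\|\mathbf r_j\|^2\lesssim1,\qquad\sum_j\|\mathrm E\mathbf r_j\|^2\lesssim n^{-1}.$$

*Proof.* See Appendix D. □

These bounds do not grow with $p$, which is why $p$ can be arbitrarily large. Now put

$$\boldsymbol\Gamma=\bar\psi\bar\sigma^2\mathrm E\boldsymbol\xi_1\boldsymbol\xi_1^\top,\quad\boldsymbol\gamma=\bar\psi\bar\sigma\mathrm E(\sqrt m\bar\epsilon_1\boldsymbol\xi_1),\quad\mathbf a=-(\boldsymbol\Gamma+\mathbf I/m)^{-1}\boldsymbol\gamma,\quad\kappa=1+\boldsymbol\gamma^\top\mathbf a/\bar\psi .$$

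**Lemma 2.** *Assume (A1)–(A2).*

(i) *The corrected error $\tilde\epsilon=\sqrt m\bar\epsilon_1+\bar\sigma\mathbf a^\top\boldsymbol\xi_1$ satisfies $\mathrm E\tilde\epsilon^2\le\mathrm E(\sqrt m\bar\epsilon_1\tilde\epsilon)=\kappa$. Moreover, $\|\mathbf a\|\lesssim1$, $m^{-C}\le\kappa\le1$ and $\kappa\le1/J(F)+o(1)$.*

(ii) *There are events $\mathcal E_n$ of probability tending to one on which $\|\hat{\mathbf a}-\mathbf a\|+|\hat\kappa-\kappa|\le n^{-c}$, and $\max_j\mathrm E(|\hat\psi_j-\psi_j|\mathbb 1_{\mathcal E_n})\le n^{-c}$.*

*Proof.* See Appendix E. □

**Theorem 3.** *Under (A1), $\phi_{\rm uni}$ is universally valid. For every $F_1,F_2$ and $C_0$, the rejection probabilities of both $\phi_{\rm mod}$ and $\phi_{\rm uni}$ converge to $\alpha$ uniformly over the null part of $\mathcal M$.*

*Proof.* See Appendix F. □

### 2.4. Aspects of power

**Theorem 4.** *Assume (A1) and let $t>0$. If $\min(J_1,J_2)<\infty$, then*

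$$\liminf_{n\to\infty}\ \inf_{\mathcal M:\ \Delta_\star\ge t}\mathrm E\phi_\star\ge\Phi(t-z_\alpha),\qquad\star\in\{\rm mod,uni\}.$$

*If $J_1=J_2=\infty$, both tests have power tending to one uniformly over the members of $\mathcal M$ with $\Delta_{\rm Hot}\ge t$.*

*Proof.* See Appendix G. □

The direction of $\boldsymbol\delta$ is unrestricted. Theorems 2–4 together give the main result.

**Corollary 1.** *Assume (A1) and $J_1,J_2<\infty$. For every $t>0$:*

(i) *the asymptotic maximin power of model-valid tests against $\{\Delta_{\rm mod}\ge t\}\subset\mathcal M$ is $\Phi(t-z_\alpha)$, and $\phi_{\rm mod}$ attains it;*

(ii) *the asymptotic maximin power of universally valid tests against $\{\Delta_{\rm uni}\ge t\}\subset\mathcal M$ is $\Phi(t-z_\alpha)$, and $\phi_{\rm uni}$ attains it.*

## 3. Numerical illustration

Table 1 evaluates the guarantees of Theorem 4; it does not report simulations. We take $F_1=F_2$, $\boldsymbol\Psi_g$ proportional to $\mathbf I$, $\boldsymbol\delta$ orthogonal to the loadings, $\Delta_{\rm Hot}=1$ and $\alpha=0.05$. The benchmark (1.3) is then $0.26$.

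**Table 1.** Efficiencies and asymptotic powers.

| Noise law | $\sqrt{2J-1}$ | $J$ | Power of $\phi_{\rm uni}$ | Power of $\phi_{\rm mod}$ |
|---|---|---|---|---|
| Normal or $\chi^2_{10}$ | 1 | 1 | 0.26 | 0.26 |
| $t_{10}$ | 1.056 | 1.058 | 0.28 | 0.28 |
| $t_5$ | 1.225 | 1.25 | 0.34 | 0.35 |
| Laplace | 1.732 | 2 | 0.53 | 0.64 |
| Uniform or finitely supported | $\infty$ | $\infty$ | 1 | 1 |

Since $J^2-(2J-1)=(J-1)^2$, universal validity costs only a second-order term when $J$ is near one.

## 4. Concluding remarks

In the factor-model Behrens–Fisher problem, the optimal power depends on each noise law through the single number (2.1). Part of the gain over Hotelling's test survives when the model is used only to obtain power and not to justify the level. Corollary 1 identifies that part exactly.

The results are asymptotic, and the tuning sequences were chosen for the proofs rather than for small samples. The power statements use boundedly many pervasive factors and a noise shape common to the coordinates of each group. When $J_1=J_2=\infty$, Theorem 4 shows that the separation rate itself improves on the Gaussian rate. We do not determine the optimum when either information number is infinite.

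## Appendix: Proofs

Uniform statements are proved along arbitrary sequences of parameters. Symbols introduced in a proof are local to it, except that Appendix G continues Appendix F.

### A. Technical lemmas

**Lemma A1.** *Assume (A1). Let $\mathbf X=\mathbf L+\mathbf E$ be $p\times2N$, with $\mathbf L$ nonrandom and of bounded rank. Suppose that $\mathbf E$ has independent centred entries with fourth moments $\lesssim N^{-2}$, and identically distributed columns within each half. Define $\mathbf M$ by (2.5), and put $\mathbf M_0=(\mathbf I+\mathbf{LL}^\top/\tau)^{-1}$ and $|\mathbf u|_0^2=\mathbf u^\top\mathbf M_0\mathbf u$. For any family of $O(K)$ vectors independent of $\mathbf E$, there is a negligible $\varepsilon$ such that all its members satisfy*

$$|\mathbf v^\top(\mathbf M-\mathbf M_0)\mathbf u|\le\varepsilon|\mathbf u|_0|\mathbf v|_0,\qquad\|\mathbf{Mu}\|\le\varepsilon p^{1/4}|\mathbf u|_0,$$

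*and $\|\mathbf M-\mathbf I\|_F\le\varepsilon\sqrt p$.*

*Proof.* Let $\boldsymbol\Theta=\mathrm E(\mathbf E^\top\mathbf E)$. This matrix is scalar on each half and has norm $\lesssim p/N$. The diagonal of $\mathbf E^\top\mathbf E-\boldsymbol\Theta$ has expected squared Frobenius norm $\lesssim p/N$.

For the off-diagonal part $\mathbf O$, expand $\mathrm E\,\mathrm{tr}\,\mathbf O^4$. A term with four distinct indices is $\lesssim p/N^4$. Each of the $O(N^3)$ other terms is $\lesssim p^2/N^4$. Hence $\|\mathbf E^\top\mathbf E-\boldsymbol\Theta\|\lesssim_{\mathbb P}\sqrt pN^{-1/4}$.

Since $\mathbf X^\top\mathbf X-\mathbf E^\top\mathbf E$ has bounded rank, interlacing gives the same bound for $\widehat{\boldsymbol\Theta}-\boldsymbol\Theta$. Thus, with $\mathbf S=\widehat{\boldsymbol\Theta}-\mathbf E^\top\mathbf E$,

$$\|\mathbf S\|\lesssim_{\mathbb P}\tau N^{-1/8},\qquad\|\mathbf E\|^2\lesssim_{\mathbb P}p/N .$$

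Put $\mathbf A_0=\mathbf L^\top\mathbf L+\tau\mathbf I$. The matrix inverted in (2.5) is $\mathbf A=\mathbf A_0+\mathbf L^\top\mathbf E+\mathbf E^\top\mathbf L-\mathbf S$. Since $\mathbf L\mathbf A_0^{-1/2}$ has bounded rank and norm at most one, $\|\mathbf A_0^{-1/2}\mathbf L^\top\mathbf E\|\lesssim_{\mathbb P}1$. Therefore $\|\mathbf A_0^{-1/2}\mathbf A\mathbf A_0^{-1/2}-\mathbf I\|$ is negligible. Also,

$$\|\mathbf X\mathbf A_0^{-1/2}\|\le1+\|\mathbf E\|/\sqrt\tau\lesssim_{\mathbb P}p^{1/4}N^{-7/16}.\tag{A.1}$$

As $\mathbf M-\mathbf I$ has rank at most $2N$, this gives $\|\mathbf M-\mathbf I\|_F\lesssim_{\mathbb P}\sqrt pN^{-3/8}$.

Write $\mathbf u=\mathbf L\mathbf y_u+\mathbf u_0$, where $\mathbf y_u=\mathbf A_0^{-1}\mathbf L^\top\mathbf u$ and $\mathbf u_0=\mathbf M_0\mathbf u$. Then $\mathbf L^\top\mathbf u_0=\tau\mathbf y_u$ and $|\mathbf u|_0^2=\tau\|\mathbf y_u\|^2+\|\mathbf u_0\|^2$. Direct multiplication gives

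$$\mathbf X^\top\mathbf u=\mathbf A\mathbf y_u+\mathbf q_u,\qquad\mathbf q_u=\mathbf S\mathbf y_u+\mathbf E^\top\mathbf u_0-\mathbf L^\top\mathbf E\mathbf y_u .$$

By Markov's inequality, $\|\mathbf E^\top\mathbf u_0\|\lesssim_{\mathbb P}\sqrt K\|\mathbf u_0\|$ simultaneously over the family. Hence $\|\mathbf A_0^{-1/2}\mathbf q_u\|$ is a negligible multiple of $|\mathbf u|_0$. The two remaining bounds follow from (A.1) and the identities

$$\mathbf{Mu}=\mathbf u_0-\mathbf E\mathbf y_u-\mathbf X\mathbf A^{-1}\mathbf q_u,$$

$$\mathbf v^\top(\mathbf M_0-\mathbf M)\mathbf u=\mathbf v_0^\top\mathbf E\mathbf y_u+\mathbf u_0^\top\mathbf E\mathbf y_v+\mathbf y_v^\top\mathbf S\mathbf y_u+\mathbf q_v^\top\mathbf A^{-1}\mathbf q_u .\qquad\square$$

We shall use Theorem 1 of Hall (1984). Let $\chi_1,\dots,\chi_K$ be iid. Let $g$ be a symmetric kernel, which may depend on $K$, with $\mathrm Eg(x,\chi_1)=0$ and $\varsigma^2=\mathrm Eg^2$. Put $g_2(x,y)=\mathrm E\{g(x,\chi_1)g(y,\chi_1)\}$. Then

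$$\frac{\mathrm Eg_2^2+K^{-1}\mathrm Eg^4}{\varsigma^4}\to0\quad\Longrightarrow\quad\frac{\sum_{k\ne l}g(\chi_k,\chi_l)}{\sqrt2K\varsigma}\rightsquigarrow\mathcal N(0,1).\tag{A.2}$$

**Lemma A2.** *Let $(\mathbf u_k,\mathbf H_k)$, $k\in[\![K]\!]$, be iid pairs with $\mathrm E\mathbf u_1=\mathbf 0$ and $\mathrm{cov}(\mathbf u_1)=\boldsymbol\Sigma$. Write $|\mathbf v|_\Sigma^2=\mathbf v^\top\boldsymbol\Sigma\mathbf v$, and assume $\mathrm E(\mathbf v^\top\mathbf u_1)^4\le C|\mathbf v|_\Sigma^4$ for all $\mathbf v$. Then $h_{kl}=\mathbf u_k^\top\mathbf H_l$ satisfies*

$$\mathbb P\{h\text{ is regular},\ T(h)>z_\alpha\}\le\alpha+o(1),$$

*uniformly over all such laws. No condition is imposed on $\mathbf H_1$.*

*Proof.* We may project $\mathbf H_l$ onto the range of $\boldsymbol\Sigma$. When $q_0=\mathrm E|\mathbf H_1|_\Sigma^4<\infty$, put $q_1=K|\mathrm E\mathbf H_1|_\Sigma^2$ and $q_2=\mathrm E(\mathbf H_1^\top\boldsymbol\Sigma\mathbf H_2)^2$. Then $\mathrm EQ_0\le Cq_0$, $\mathrm EQ_1=q_1$, $\mathrm EQ_2=q_2$ and

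$$\mathrm{var}\,Q_2\le Cq_0^2/K,\qquad\mathrm{var}\,Q_1\le C\{(q_1^2+q_0)/K+q_1\sqrt{q_2}+q_2\}.\tag{A.3}$$

The first bound holds because the kernel of $Q_2$ has second moment at most $Cq_0^2$. For the second, put $b=q_1/K$. Condition $h_{12}h_{13}$ on the pairs indexed by $\{1\}$, $\{2\}$, $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$. The conditional expectations have second moments at most $Cb^2$, $b\sqrt{q_2}$, $Cb\sqrt{q_0}$, $q_2$ and $Cq_0$, respectively. Hoeffding's decomposition gives (A.3).

The exponential lower-tail bound for sums of nonnegative variables shows that, with probability at least $1-Ke^{-cK}$,

$$(K-1)^{-1}\sum_{k\ne l}h_{kl}^2\ge|\mathbf H_l|_\Sigma^2/2\quad\text{for all }l .$$

On this event, regularity implies $\sum_l|\mathbf H_l|_\Sigma^4\le4K^{1.01}$. We may therefore add this inequality to the event being bounded, and replace $\mathbf H_l$ by zero when $|\mathbf H_l|_\Sigma^4>4K^{1.01}$.

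Now argue along subsequences. By Chebyshev's inequality, the event has probability tending to zero in each of the following cases.

- If $q_0>K^{0.02}$, the sum $\sum_l|\mathbf H_l|_\Sigma^4$ has mean $Kq_0$ and variance at most $4K^{2.01}q_0$, so the added inequality fails.
- If $q_0\le K^{0.02}$ and $q_2>2K^{-1/3}$, then $Q_2$ exceeds its threshold by (A.3).
- If neither case holds and $q_1>2K^{-0.1}$, then $Q_1$ exceeds its threshold by (A.3).

In the remaining case, let $g$ be the symmetrization of $\mathbf u_k^\top(\mathbf H_l-\mathrm E\mathbf H_l)$, and let $\varsigma^2=\mathrm Eg^2$. The difference $K^{-1}\sum_{k\ne l}(h_{kl}-g_{kl})$ has second moment at most $q_1=o(K^{-0.02})$. Also,

$$\hat\varsigma^2=\varsigma^2+q_1/(2K)+O_{\mathbb P}(\sqrt{q_0/K})=\varsigma^2+o_{\mathbb P}(K^{-0.02}).$$

If $\varsigma=o(K^{-0.01})$, then $T(h)\to0$ in probability. Otherwise we may assume $\varsigma\ge cK^{-0.01}$. The quantity $\mathrm Eg_2^2$ is the fourth power of the Schatten 4-norm of the operator with kernel $g$. Centring and symmetrization do not increase this norm, so $\mathrm Eg_2^2\le q_2$. Since $\mathrm Eg^4\le Cq_0$, (A.2) applies and proves the claim. □

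### B. Proof of Theorem 1

Smooth truncations of $x$ and $x^2/2$ converge in $L^2(F)$, and their values of $(\ell_0,\ell_1)$ converge to $(1,0)$ and $(0,1)$. Suitable linear combinations are admissible in (2.1) and converge to $x$. Hence $J\ge1$.

If $J<\infty$, the restriction of $\ell_0$ to $\ker\ell_1$ has norm $\sqrt J$ with respect to the standard deviation. By the Riesz theorem, it equals $\mathrm E(\rho\,\cdot)$ for a centred $\rho$ with $\mathrm E\rho^2=J$. The functional $\mathrm E(\rho\,\cdot)-\ell_0$ vanishes on $\ker\ell_1$, so it is $\vartheta\ell_1$ for some $\vartheta$. This is (2.2). Letting $\varphi$ tend to $x$ gives $\mathrm E(\epsilon\rho)=1$, which proves (ii).

If $J=1$, equality in the Cauchy–Schwarz inequality gives $\rho=\epsilon$. Applying (2.2) to truncations of $e^{\mathrm iux}$ shows that the characteristic function satisfies

$$(1-\mathrm i\vartheta u)\hat F'(u)=-u\hat F(u).$$

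For $\vartheta=0$, the solution is normal. Otherwise it is the law of $\vartheta Y-1/\vartheta$, where $Y$ is gamma with shape $\vartheta^{-2}$ and unit scale. Conversely, these laws satisfy (2.2) with $\rho=\epsilon$, so every admissible $\varphi$ has variance at least one. This proves (i).

In (iii), integration by parts represents $\ell_0$ and $\ell_1$ by the location and scale scores. Minimizing the variance under the two linear constraints gives the formula. □

### C. Proof of Theorem 2

We join a null prior to an alternative prior by a path, and bound the derivative of the power along it. The paths are chosen so that only first-order scores of $F_g$ occur.

Averaging a test over the known, independent factor terms removes them from the data. Since we compare two probability measures at each $n$, approximation in $L^1$ allows us to take the test $\phi$ smooth and compactly supported, with values in $[0,1]$. All bounds below are uniform in $\phi$. Fix $t'>t$ and $\eta>0$.

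*Step 1: one observation.* Fix a coordinate and put $\sigma_g^2=\psi_{gj}^\circ$. Take $\vartheta_g,\rho_g$ from Theorem 1. Choose centred functions $\tilde\rho_g$ and $\iota_g$, each a constant plus a member of $C_c^\infty$, within $\eta$ of $\rho_g$ and $x$ in $L^2(F_g)$, with $\mathrm E(\epsilon\iota_g)=1$.

Omitting $g$, consider for small $(u,\lambda)$ the observation

$$x=u+(\sigma+\vartheta u)\epsilon,\qquad\epsilon\sim(1+\lambda k)\,dF,\qquad k=\iota(\epsilon)/(\sigma+\vartheta u).$$

Its mean is $u+\lambda$. By (2.2), the scores for $u$ and $\lambda$ are

$$\frac{\rho(\epsilon)}{\sigma+\vartheta u}+\frac{\lambda\,\partial_uk}{1+\lambda k},\qquad\frac k{1+\lambda k}.$$

The derivative $\partial_uk$ is taken at fixed $x$ and is bounded. Both scores are centred. By "score" we mean that

$$\partial\,\mathrm E(\phi H)=\mathrm E\{\phi\,(H\cdot\text{score}+\partial H)\}\tag{C.1}$$

for every smooth function $H$ of the data and the parameters.

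Let $S_g$ and $L_g$ be the sums of these two scores over sample $g$. Let $\tilde S_g$ be the sum of the terms $\tilde\rho_g(\epsilon)/(\sigma_g+\vartheta_gu_g)$. Write $v=v_j^{\rm mod}$ and $\omega=\omega_j$, evaluated at $\psi^\circ$, and put

$$a=\frac{\sigma_1^2}{n_1J_1v},\quad b=1-a,\qquad a'=\frac{\sigma_1^2}{n_1\omega},\quad b'=1-a',$$

$$S=aS_1-bS_2,\qquad L=a'L_1-b'L_2 .$$

For parameters tending to zero, up to factors $1+O(\eta)+o(1)$,

$$\mathrm{var}\,S=1/v,\qquad\mathrm{var}\,L=\mathrm{cov}(S,L)=1/\omega.\tag{C.2}$$

*Step 2: the paths.* Let $w=n^{-1/8}$. Take a smooth function $\chi$ equal to the identity on $[-w,w]$, with $|\chi|\le2w$, $|\chi'|\le1$ and $|\chi''|\le C/w$. Put $\tau_j=t'v_j^\star\sqrt{2/p}$. At time $s\in[0,1]$, the parameters of different coordinates are drawn independently as follows.

For $\star=\rm mod$, draw $u$ from a smooth density $\pi$ supported in $[-w,w]$ with $\int\pi'^2/\pi\le C/w^2$. Independently draw $y\sim\mathcal N(0,s\tau_j)$. Set

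$$u_1=u+a\chi(y),\qquad u_2=u-b\chi(y),\qquad\lambda_1=\lambda_2=0 .$$

Differentiating in $s$ applies $(\tau_j/2)\partial_y^2$ to the conditional power. With $\partial_g=\partial/\partial u_g$ and $\partial_u=\partial_1+\partial_2$,

$$(a\partial_1-b\partial_2)^2=-\partial_1\partial_2+\partial_u(a^2\partial_1+b^2\partial_2).$$

The first term differentiates each sample only once. The second can be integrated by parts against $\pi$. Add the identity $\int\partial_u\{\pi\,\mathrm E(\phi H)\}\,du=0$ with $H=a^2\tilde S_1+b^2\tilde S_2$, and use (C.1). The coordinate then contributes $(\tau_j/2)\mathrm E(\phi W_j)$ to the derivative, where

$$W_j=\chi'(y)^2\Big\{(S_1+S_2)H-S_1S_2+\partial_uH+\frac{\pi'}\pi(H-a^2S_1-b^2S_2)\Big\}+\chi''(y)S .$$

For $\star=\rm uni$, draw $y\sim\mathcal N(0,s\tau_j)$ and, independently, $r-y\sim\mathcal N(0,(1-s)\tau_j)$. Set

$$(u_1,u_2)=(a,-b)\chi(r),\qquad(\lambda_1,\lambda_2)=(a',-b')\{\chi(y)-\chi(r)\}.$$

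Differentiating in $s$ applies

$$\frac{\tau_j}2\{(\partial_r+\partial_y)^2-\partial_r^2\}=\frac{\tau_j}2(2\partial_r+\partial_y)\partial_y .$$

The scores for $y$ and $r$ are $S_y=\chi'(y)L$ and $S_r=\chi'(r)(S-L)$. Since $S_y$ is smooth, (C.1) gives the contribution $(\tau_j/2)\mathrm E(\phi W_j)$, now with

$$W_j=(2S_r+S_y)S_y+(2\partial_r+\partial_y)S_y .$$

On both paths the mean difference is $\chi(y)$, which vanishes at $s=0$. Restore the factor terms for a moment. The first path lies in $\mathcal M^\circ$. The second lies in $\mathcal W(C)$ for a fixed $C$, and at $s=1$ it lies in $\mathcal M^\circ$ because $r=y$.

At $s=1$, with probability tending to one, $\chi(y)=y$ in every coordinate. The matrix $\mathbf V_\star$ is a bounded-rank positive semidefinite perturbation of $\mathrm{diag}(v_j^\star)$, and the noise variances change by factors $1+O(w)$. Hence $\Delta_\star\to t'$ in prior probability.

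*Step 3: the derivative.* The terms of $W_j$ containing $\pi'/\pi$ or $\chi''$ have $L^2$-norm $O(\sqrt n/w)=o(n)$. The event that an argument of $\chi$ leaves $[-w,w]$ has probability $o(1)$ and also contributes $o(n)$ in $L^2$.

Off that event, $\partial_uH$ and $(2\partial_r+\partial_y)S_y$ are sums of $n$ bounded, conditionally independent terms. Their conditional means vary by $o(1)$ each, because all parameters are $O(w)$. Thus, up to a constant and an error $o(n)$ in $L^2$, $W_j$ equals

$$(S_1+S_2)H-S_1S_2\qquad\text{or}\qquad(2S-L)L.\tag{C.3}$$

Given the parameters, the sums in (C.3), divided by $\sqrt n$, are asymptotically jointly normal by Lindeberg's theorem. The summands of $\tilde S_g$ and $L_g$ are bounded, and each $S_g$ occurs at most twice in any monomial of the square of (C.3). Expanding the sums therefore shows that the first two moments of (C.3), divided by $n$ and $n^2$, approach their Gaussian values. This holds along every sequence of $(j,s)$. Hence the variables $(W_j-\mathrm EW_j)^2/n^2$ are uniformly integrable.

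With $\tilde S_g$ replaced by $S_g$, the first expression in (C.3) is $S^2$. By (C.2), the two Gaussian variances are, up to factors $1+O(\eta)+o(1)$,

$$\frac2{v^2}\qquad\text{and}\qquad\frac1\omega\Big(\frac4v-\frac3\omega\Big)+\frac1{\omega^2}=\frac2{(v_j^{\rm uni})^2}.$$

Let $\beta(s)$ be the average power and $Y=\sum_j\tau_jW_j/2$. We have shown that $\beta'(s)=\mathrm E_s(\phi Y)$. Integrating this identity and letting $\phi\uparrow1$ shows that $\mathrm E_sY=0$ for almost every $s$.

The $W_j$ are independent. By Lindeberg's theorem, $Y$ is therefore within $o(1)$ in Wasserstein distance, uniformly in these $s$, of a centred normal variable with standard deviation at most $t'+C\eta$.

*Step 4: integration.* If $\xi$ is standard normal, $0\le\phi\le1$ and $\mathrm E\phi=\beta$, the Neyman–Pearson lemma gives $\mathrm E(\phi\xi)\le\Phi'\{\Phi^{-1}(\beta)\}$. Consequently,

$$\frac d{ds}\Phi^{-1}\{\beta(s)\}\le t'+C\eta+o(1)$$

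almost everywhere while $\beta(s)$ lies in a fixed compact subinterval of $(0,1)$. Validity gives $\beta(0)\le\alpha+o(1)$. Hence $\beta(1)\le\Phi(t'+C\eta-z_\alpha)+o(1)$.

The final prior gives probability $1-o(1)$ to $\{\Delta_\star\ge t\}$. Letting $\eta\downarrow0$ and $t'\downarrow t$ completes the proof. □

### D. Proof of Lemma 1

*Two exponential bounds.* We have

$$\mathbf Z^\top\mathbf{QZ}\succeq\frac12\sum_{i\le m/2}(\mathbf z_{2i}-\mathbf z_{2i-1})(\mathbf z_{2i}-\mathbf z_{2i-1})^\top .$$

Each halved summand has mean $\mathbf I$, and mean at least $3\mathbf I/4$ after truncation at a large constant. Entrywise use of Hoeffding's inequality shows that a block is good with probability at least $1-Ce^{-cm}$. Since $ne^{-cm}\to0$, the first claim follows.

Next,

$$\mathbb P_Z(\|\boldsymbol\Pi\boldsymbol\epsilon_j\|<1)\le Ce^{-cm}.\tag{D.1}$$

To see this, condition on the set of entries of $\boldsymbol\epsilon_j$ that are bounded by a large constant. Except with exponentially small probability, there are at least $m/2$ of them. They are iid and bounded, with variance at least $1/2$. Restricting to these entries can only reduce the distance to the span of $(\mathbf 1,\mathbf Z)$, and centring them does not change it.

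By Hoeffding's inequality, with probability at least $1-Ce^{-cm}$, the centred vector has squared norm at least $m/6$. With the same probability, its projection on the restricted span, which has bounded dimension, has squared norm at most $m/24$. This proves (D.1).

*One coordinate.* Fix a good $\mathbf Z$. Put $\zeta=1+\|\mathbf Z\|$, $\beta_j=1+\|\mathbf b_j\|$ and $\mathbf y_j=\mathbf Q\mathbf x_j$. Then

$$\mathrm E_Z\mathbf G=\mathbf Q(\mathbf Z\mathbf B^\top\mathbf B\mathbf Z^\top/p+\bar\psi\mathbf I)\mathbf Q,\qquad\mathrm E_Z\|\mathbf G-\mathrm E_Z\mathbf G\|_F^2\lesssim\zeta^2/p .$$

For large $n$, (A2) implies $f(\mathrm E_Z\mathbf G/\sqrt m)\mathbf Q=\boldsymbol\Pi$. The matrix function $f$ has bounded first and second derivatives, as its Fourier representation shows.

Define $\mathbf G^{(j)}$ by replacing $\mathbf y_j\mathbf y_j^\top$ in $\mathbf G$ by its conditional mean, and define $\widehat{\boldsymbol\Pi}^{(j)}$ accordingly. This matrix is independent of $\mathbf y_j$ given $\mathbf Z$, and

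$$\mathrm E_Z\|\widehat{\boldsymbol\Pi}^{(j)}-\boldsymbol\Pi\|^2+\|\mathrm E_Z\widehat{\boldsymbol\Pi}^{(j)}-\boldsymbol\Pi\|\lesssim\zeta^2/p,$$

$$\|\widehat{\boldsymbol\Pi}-\widehat{\boldsymbol\Pi}^{(j)}\|\lesssim1\wedge\{(1+\zeta\beta_j\|\boldsymbol\epsilon_j\|+\|\boldsymbol\epsilon_j\|^2)/p\}.$$

Let $h$ be $s$ or a component of $\mathbf R$. It is positively homogeneous of degree one, with gradient $\lesssim1$ and Hessian $\lesssim1/\|\mathbf e\|$. Thus, for $\|\mathbf e\|\ge c$ and all $\mathbf v$,

$$|h(\mathbf e+\mathbf v)-h(\mathbf e)-\nabla h(\mathbf e)^\top\mathbf v|\lesssim\|\mathbf v\|^2.\tag{D.2}$$

Put $h_j=h(\boldsymbol\Pi\mathbf y_j)=\sigma_jh(\boldsymbol\Pi\boldsymbol\epsilon_j)$ and $U_j=h(\hat{\mathbf e}_j)-h_j$. Replacing $\widehat{\boldsymbol\Pi}$ by $\widehat{\boldsymbol\Pi}^{(j)}$ causes an error whose first absolute moment is $\lesssim\zeta^2\beta_j^2/p$ and whose second moment is $\lesssim\zeta^3\beta_j^3/p$. The latter bound uses $(1\wedge x)^2\le x$.

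For the rest of $U_j$, take $\mathbf v=(\widehat{\boldsymbol\Pi}^{(j)}-\boldsymbol\Pi)\mathbf y_j$. When $\|\boldsymbol\Pi\boldsymbol\epsilon_j\|\ge1$, use (D.2) and independence. Otherwise use the Lipschitz bound, the Cauchy–Schwarz inequality and (D.1). This gives

$$\mathrm E_ZU_j^2\lesssim\zeta^4\beta_j^3/p,\qquad|\mathrm E_ZU_j|\lesssim\zeta^4\beta_j^2(p^{-1}+e^{-cm}p^{-1/2}).\tag{D.3}$$

By (A1)–(A2), the vector $\mathbf U=(U_j)$ satisfies $\mathrm E_Z\|\mathbf U\|^2\lesssim\zeta^4$ and $\|\mathrm E_Z\mathbf U\|\lesssim\zeta^4/\sqrt n$.

*Products.* Let $\tilde h$ be another such function. Put $\nu=\bar\sigma\mathrm E_Z\tilde h(\boldsymbol\Pi\boldsymbol\epsilon_1)$ and $A=p^{-1}\sum_j\tilde h(\hat{\mathbf e}_j)-\nu$. The preceding bounds yield

$$\mathrm E_ZA^2\lesssim\zeta^4/p,\qquad|\mathrm E_ZA|\lesssim\zeta^4/\sqrt{np}.$$

Moreover, $|A|+|\nu|\lesssim1$ surely, because

$$p^{-1}\sum_j\|\hat{\mathbf e}_j\|^2=\mathrm{tr}\{f(\mathbf G/\sqrt m)^2\mathbf G\}\le2m^{3/2}.$$

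Each component of the remainder, viewed as a vector in $j$, is $\sqrt m$ times a difference of two vectors of the form $(\nu+A)\mathbf U+A\mathbf h$, where $\mathbf h=(h_j)$. The first summand has second moment $\lesssim\zeta^4$. By the Cauchy–Schwarz inequality, its mean has norm $\lesssim\zeta^4/\sqrt n$.

For the second summand, the $h_j$ are conditionally independent with fourth moments $\lesssim1$. Hence

$$\mathrm E_Z(A^2\|\mathbf h\|^2)\le\mathrm E_ZA^2\,\mathrm E_Z\|\mathbf h\|^2+(\mathrm E_ZA^4\,\mathrm{var}_Z\|\mathbf h\|^2)^{1/2}\lesssim\zeta^4 .$$

Bessel's inequality gives $\sum_j\mathrm{cov}_Z(h_j,A)^2\lesssim\mathrm E_ZA^2$, so

$$\|\mathrm E_Z(A\mathbf h)\|\lesssim\sqrt p\,|\mathrm E_ZA|+(\mathrm E_ZA^2)^{1/2}\lesssim\zeta^4/\sqrt n .$$

Since $\mathrm E\zeta^4\lesssim1$, averaging over $\mathbf Z$ finishes the proof. □

### E. Proof of Lemma 2

(i) The vector $\mathbf a$ attains the minimum in

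$$\kappa=\min_{\mathbf b}\big\{\mathrm E(\sqrt m\bar\epsilon_1+\bar\sigma\mathbf b^\top\boldsymbol\xi_1)^2+\|\mathbf b\|^2/(m\bar\psi)\big\}.\tag{E.1}$$

The normal equations give the moment relations. Taking $\mathbf b=\mathbf 0$ gives $\kappa\le1$ and $\|\mathbf a\|\lesssim1$. The first term of (E.1) is at least $1/4$ unless $\|\mathbf b\|\ge m^{-C}$, which gives the lower bound on $\kappa$.

Fix a trigonometric polynomial $\varphi$ with rational frequencies. For large $m$, it corresponds to a linear combination $\xi_\varphi$ of the entries of $\boldsymbol\xi_1$ with fixed coefficients. Adding a constant to $\varphi$ leaves $\xi_\varphi$ unchanged, so assume $\mathrm E\varphi(\epsilon)=0$.

Put $\mathbf P=\mathbf I-\boldsymbol\Pi$, $\mathbf e=\boldsymbol\Pi\boldsymbol\epsilon$ and $s=s(\mathbf e)$. The following estimates are uniform over good $\mathbf Z$. Since $\mathbf P$ has bounded rank, the vectors $\mathbf P\boldsymbol\epsilon$ and $\mathbf P\{\varphi'(\boldsymbol\epsilon)-\ell_0\mathbf 1\}$ have bounded fourth moments. As $\mathbf{P1}=\mathbf 1$, Taylor's formula gives

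$$m^{-1}\sum_i\varphi(e_i)=m^{-1}\sum_i\varphi(\epsilon_i)-\ell_0\bar\epsilon+O_{L^2}(1/m).$$

From $s^2=(\|\boldsymbol\epsilon\|^2-\|\mathbf P\boldsymbol\epsilon\|^2)/m$, we obtain

$$\sqrt m(s-1)=m^{-1/2}\sum_i(\epsilon_i^2-1)/2+o_{\mathbb P}(1).$$

The variables $m(s-1)^2\le m(s^2-1)^2$ are uniformly integrable. By the mean value theorem,

$$R_\varphi(\mathbf e)-m^{-1}\sum_i\varphi(e_i)=(s-1)\{-\ell_1+o_{\mathbb P}(1)\}.$$

This difference is also at most $C|s-1|$ in absolute value: use the mean value theorem for $s\le2$ and the boundedness of $\varphi$ for $s>2$. Consequently,

$$\sqrt mR_\varphi(\mathbf e)=m^{-1/2}\sum_i\{\varphi(\epsilon_i)-\ell_0\epsilon_i-\ell_1(\epsilon_i^2-1)/2\}+o_{L^2}(1).$$

Thus $\sqrt m\,\mathrm E_ZR_\varphi\to0$ and $\mathrm E_Zs\to1$, so $\xi_\varphi$ has the same expansion. By (E.1),

$$\limsup\kappa\le\mathrm{var}\{\varphi(\epsilon)+(1-\ell_0(\varphi))\epsilon-\ell_1(\varphi)\epsilon^2/2\}.$$

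The right side is continuous under bounded pointwise convergence of $(\varphi,\varphi')$. Periodizing with period $2\pi l$, truncating the Fourier series and letting $l\to\infty$ extends the bound to all $\varphi\in C_c^\infty$. Taking the infimum over admissible $\varphi$ gives $\limsup\kappa\le1/J(F)$.

(ii) By Lemma 1 and the Cauchy–Schwarz inequality, replacing $\mathbf c_j$ by $\sigma_j\bar\sigma\boldsymbol\xi_j$ changes $\widehat{\boldsymbol\Gamma}$ and $\hat{\boldsymbol\gamma}$ by $\lesssim p^{-1/2}$ in $L^1$. They then become averages of at least $N$ iid terms with second moments $\lesssim1$ and means $\boldsymbol\Gamma$ and $\boldsymbol\gamma$. The factors contribute nothing to the latter mean, because $\mathrm E_Z\boldsymbol\xi_j=\mathbf 0$. The inverted matrices have inverses of norm at most $m$, so $\hat{\mathbf a}-\mathbf a$ is negligible.

On a good block, $\mathrm E_Z\|\boldsymbol\Pi\mathbf x_j\|^2=(m-1-d)\psi_j$. Apply (D.3) with $h=s$, noting that $\beta_j\le Cp^{1/4}$. On the event that all blocks are good, the numerator of $\hat\psi_j$, divided by $2N$, differs from $(m-1-d)\psi_j$ by $\lesssim N^{-1/2}+p^{-1/8}$ in $L^1$, uniformly in $j$.

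The common denominator, divided by $2N$, is $m-1-d$ up to a negligible error. Clipping cannot increase the errors for large $n$. This proves the claim for $\hat\psi_j$, and the claim for $\hat\kappa$ follows. □

### F. Proof of Theorem 3

*Universal validity.* Take a null member of $\mathcal W(C)$ and condition on the pilots. The fourth-moment inequality, with constant $C\vee3$, is preserved by linear maps and independent sums. Lemma A2 therefore applies with $\mathbf H_l=\mathbf M(\mathbf u_l+\boldsymbol\Lambda\mathbf w_l)/\sqrt p$.

The kernel $h^{\rm raw}$ is symmetric and degenerate. Two uses of the same inequality, with Minkowski's inequality, give $\mathrm E(h^{\rm raw}_{12})^4\le C\{\mathrm E(h^{\rm raw}_{12})^2\}^2$. Hence $T(h^{\rm raw})=O_{\mathbb P}(1)$ uniformly, by Chebyshev's inequality. So $\phi_{\rm uni}$ is universally valid.

*An expansion in the model.* Now take any member of $\mathcal M$, null or not, and work on the events of Lemma 2. Then $\|\mathbf D\|\lesssim1$ and $\|\boldsymbol\Lambda\|\le2$. With $\mathbf B=(\mathbf B_1,\mathbf B_2)$, write

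$$\mathbf u_k=\boldsymbol\theta+\mathbf{DB}\boldsymbol\zeta_k+\boldsymbol\eta_k,\qquad\mathbf w_k=\mathbf w_k^\circ+\tilde{\mathbf r}_k,\qquad\boldsymbol\theta=\sqrt{n/K}\,\mathbf D\boldsymbol\delta .$$

Here $\boldsymbol\zeta_k$ holds the scaled factor means, $\boldsymbol\eta_k$ is the noise part, and $\mathbf w_k^\circ$ is obtained by replacing $\mathbf c_j$ by $\sigma_j\bar\sigma\boldsymbol\xi_j$. We have $\mathrm E\|\boldsymbol\zeta_k\|^2=O(1)$. A batch contains of order $n/(Km)$ independent blocks, so Lemma 1 gives

$$\mathrm E\|\tilde{\mathbf r}_k\|^2\lesssim(n/K)(Km/n+1/n)\lesssim1 .$$

Given the pilots and all factor scores, the pairs $(\eta_{kj},w_{kj}^\circ)$ are independent and centred, with fourth moments $\lesssim1$.

The factor part of $\mathbf X$ is $\mathbf L=\mathbf{DBY}$, where $\mathbf Y$ holds the scaled pilot score differences and $\mathbf{YY}^\top\to\mathbf I$ in probability. Lemma A1 applies given $\mathbf Y$ and the first pilot. Since

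$$|\mathbf u|_0^2=\min_{\mathbf y}(\tau\|\mathbf y\|^2+\|\mathbf u-\mathbf{Ly}\|^2),$$

we have $|\mathbf{DB}\boldsymbol\zeta_k|_0^2\le2\tau\|\boldsymbol\zeta_k\|^2$ with probability tending to one. Each of the three arrays thus has the form

$$h_{kl}=p^{-1/2}(\boldsymbol\theta+\mathbf f_k'+\mathbf e_k')^\top\mathbf M(\boldsymbol\theta+\mathbf f_l+\mathbf e_l),$$

where $p^{-1/2}\max_k(|\mathbf f_k|_0^2+|\mathbf f_k'|_0^2)$ is negligible. Each of $\mathbf e_k,\mathbf e_k'$ is one of $\boldsymbol\eta_k$, $\boldsymbol\eta_k+\mathbf w_k^\circ$ and $\boldsymbol\eta_k+\boldsymbol\Lambda\mathbf w_k^\circ$.

For $k\ne l$, the term $\mathbf e_k'^\top\mathbf M(\boldsymbol\theta+\mathbf f_l)$ has conditional second moment $\lesssim\|\mathbf M(\boldsymbol\theta+\mathbf f_l)\|^2$, and likewise for the other cross term. The term $\mathbf e_k'^\top(\mathbf M-\mathbf I)\mathbf e_l$ has conditional second moment $\lesssim\|\mathbf M-\mathbf I\|_F^2$. Put

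$$\nu=|\boldsymbol\theta|_0^2/\sqrt p,\qquad h_{kl}^\circ=\mathbf e_k'^\top\mathbf e_l/\sqrt p .$$

Lemma A1 and a union bound give

$$\max_{k\ne l}|h_{kl}-h_{kl}^\circ-\nu|\le\varepsilon(1+\nu),\qquad\varepsilon\text{ negligible}.\tag{F.1}$$

*The leading array.* Condition on the pilots. All covariance and cross-covariance matrices of $\mathbf e_k,\mathbf e_k'$ are diagonal. The symmetrization of $h^\circ$ therefore has variance

$$\varsigma^2=\frac1{2p}\sum_j\{\mathrm{var}(e'_{1j})\,\mathrm{var}(e_{1j})+\mathrm{cov}(e_{1j}',e_{1j})^2\}.$$

Let $\bar v_j^\star$ be given by (2.3) with $\kappa_g$ in place of $1/J_g$. The summands above are Lipschitz in the pilot estimates, with constants $\lesssim1$. By Lemma 2(ii), replacing the estimates by their targets, and the total batch size by $n_g$, changes $\varsigma^2$ negligibly.

After this replacement, fix $j$ and write $v=\bar v_j^{\rm mod}$. By Lemma 2(i), apart from the common factor $1/\bar v_j^\star$, the raw noise has variance $\omega$, the corrected noise has variance at most $v$, and their covariance is $v$. The combination (2.4) then satisfies

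$$\mathrm{var}\,H\le\frac{\omega v(4\omega-3v)}{(2\omega-v)^2},\qquad\mathrm{cov}(u,H)=\frac{\omega v}{2\omega-v},$$

so that

$$\tfrac12\{\omega\,\mathrm{var}\,H+\mathrm{cov}(u,H)^2\}\le\frac{\omega^2v}{2\omega-v}=(\bar v_j^{\rm uni})^2 .$$

Hence $\varsigma\le1+o_{\mathbb P}(1)$ for $h^\star$, in both cases. The covariances just computed and the bound $\kappa_g\ge m^{-C}$ also give $m^{-C}\le\varsigma\le m^C$ for all three arrays, with probability tending to one.

We have $\mathrm E(h_{12}^\circ)^4\lesssim1$. In the notation of Lemma A2, $q_0\lesssim1$, $q_1=0$ and $q_2\lesssim1/p$. Thus (A.2) and Chebyshev's inequality yield, conditionally on the pilots,

$$\Xi:=\frac{\sum_{k\ne l}h_{kl}^\circ}{\sqrt2K\varsigma}\rightsquigarrow\mathcal N(0,1),\qquad\hat\varsigma(h^\circ)/\varsigma\to1\text{ in probability}.\tag{F.2}$$

*Regularity.* For the leading array of $h^{\rm uni}$, (A.3) gives $Q_0\lesssim_{\mathbb P}1$ and $|Q_1|+|Q_2|\lesssim_{\mathbb P}K^{-1/2}$. Suppose that $\nu\le K^{-4/5}$. By (F.1) and Hölder's inequality, passing to $h^{\rm uni}$ preserves the bound on $Q_0$ and changes $Q_2$ by $\lesssim_{\mathbb P}K^{-4/5}$. Up to a negligible term, it changes $Q_1$ by

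$$K(2\nu\,\mathrm{av}\,h_{kl}^\circ+\nu^2),$$

whose absolute value is $\lesssim_{\mathbb P}K^{-3/5}$. Hence

$$\mathbb P(\nu\le K^{-4/5},\ h^{\rm uni}\text{ is not regular})\to0.\tag{F.3}$$

Under $\mathcal H$ we have $\nu=0$. Since $K^{-0.01}=o(m^{-C})$, (F.1)–(F.3) show that both rejection probabilities tend to $\alpha$. □

### G. Proof of Theorem 4

When $\|\mathbf{YY}^\top\|\le2$, the definition of $|\cdot|_0$ gives

$$K|\boldsymbol\theta|_0^2\ge\boldsymbol\delta^\top\Big\{\mathrm{diag}(\hat v_j^\star)+\frac{2\mathbf{BB}^\top}{n\tau}\Big\}^{-1}\boldsymbol\delta=\min_{\mathbf y}\Big\{\frac{n\tau}2\|\mathbf y\|^2+\sum_j\frac{(\boldsymbol\delta-\mathbf{By})_j^2}{\hat v_j^\star}\Big\}.$$

The vectors $\boldsymbol\delta-\mathbf{By}$ lie in a nonrandom space of bounded dimension. Choose a basis $(\mathbf o_i)$ of this space that is orthonormal for the weights $1/\bar v_j^\star$. The relative error in replacing $\hat v_j^\star$ by $\bar v_j^\star$ is at most

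$$\sum_{i,j}\frac{o_{ij}^2}{\bar v_j^\star}\Big|\frac{\bar v_j^\star}{\hat v_j^\star}-1\Big|,$$

which is negligible by Lemma 2(ii).

Now $\tau\to\infty$ and $\kappa_g\le1/J_g+o(1)$. In the Loewner order, $\mathrm{diag}(\bar v_j^\star)+2\mathbf{BB}^\top/(n\tau)$ is therefore at most $\{1+o(1)\}\mathbf V_\star$ if $\min(J_1,J_2)<\infty$. It is at most $o(1)\boldsymbol\Omega$ if $J_1=J_2=\infty$. On the alternatives in the theorem, it follows that

$$K\nu/\sqrt2\ge t-o_{\mathbb P}(1)\qquad\text{or}\qquad K\nu\to\infty\text{ in probability},\tag{G.1}$$

respectively.

By (F.1), (F.2) and the triangle inequality, $\hat\varsigma(h)+K^{-0.01}\le(\varsigma+\nu)\{1+o_{\mathbb P}(1)\}$. Also,

$$\frac{\sum_{k\ne l}h_{kl}}{\sqrt2K}=\varsigma\{\Xi+o_{\mathbb P}(1)\}+\frac{K\nu}{\sqrt2}\{1+o_{\mathbb P}(1)\}.$$

Hence $T(h^\star)>z_\alpha$ whenever

$$\Xi+\frac{K\nu}{\sqrt2\,\varsigma}\{1-o_{\mathbb P}(1)\}>z_\alpha+o_{\mathbb P}(1).$$

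Since $\varsigma\le1+o_{\mathbb P}(1)$, (G.1) shows that this event has probability at least $\Phi(t-z_\alpha)-o(1)$ in the first case, and probability tending to one in the second. This proves the theorem for $\phi_{\rm mod}$.

For $\phi_{\rm uni}$, regularity holds by (F.3) when $\nu\le K^{-4/5}$. When $\nu>K^{-4/5}$, the same expansion applied to $h^{\rm raw}$ gives $T(h^{\rm raw})\ge m^{-C}K^{1/5}>K^{0.1}$, outside an event of vanishing probability. Thus $\phi_{\rm uni}$ rejects whenever $T(h^{\rm uni})>z_\alpha$, outside an event of vanishing probability. □
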